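\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the minimax rate\\ for general additive functional estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An additive functional of a sparse vector is to be estimated from one Gaussian
observation. \citet{CC19} showed that the minimax risk is governed by the best
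polynomial approximation of the marginal functional. We give a short,
self-contained proof of both halves of their result. The lower bound comes from
changing one randomly placed coordinate at a time and applying the
Cauchy--Schwarz inequality. It needs no testing, truncation or concentration
argument, and it holds for every continuous functional with an absolute
constant. The upper bound, for their estimator, follows from one pointwise
bound on polynomials in the complex plane.
\end{abstract}

\noindent\textbf{Keywords:} minimax risk, additive functional, sparse normal
means, moment matching, hybrid argument

\section{Introduction}\label{sec:intro}

Since the work of \citet{LNS99} and \citet{CL11}, the difficulty of estimating
a nonsmooth functional has been known to reflect how well polynomials
approximate it. A good polynomial provides an estimator. If there is none,
duality provides two priors that are hard to tell apart.

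We are concerned with this principle for additive functionals in the Gaussian
mean model. Given a known function $F$, one has to estimate
\[
  \bF(\bt)=\sum_{j=1}^d F(\theta_j)
  \qquad\text{from}\qquad (y_1,\dots,y_d)\sim\N(\bt,I_d).
\]
For an integer $1\le s\le d$ and $M>0$, the parameter set and the minimax risk
are
\[
  \bT_{s,M}=\{\bt\in\mathbb R^d:\|\bt\|_0\le s,\ \|\bt\|_\infty\le M\},
  \qquad
  R_{s,M}=\inf_T\sup_{\bt\in\bT_{s,M}}\E_\bt\big(T-\bF(\bt)\big)^2 .
\]
By Jensen's inequality, allowing randomized estimators does not change
$R_{s,M}$. Adding a constant to $F$ only translates the problem, so $F(0)=0$
throughout.

Write $\|g\|_M=\sup_{|t|\le M}|g(t)|$, and let $\delta_{K,M}$ be the distance
in this norm from $F$ to the polynomials of degree at most $K$. For $s^2>d$,
\citet{CC19} work under the following conditions, in which
$C_1,C_2,\epsilon_1,\epsilon_2$ are positive. We keep their labels.
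\begin{itemize}
\item[\textbf{(A0')}] The restriction of $F$ to
  $[-\sqrt{\log s},\sqrt{\log s}]$ is continuous.
\item[\textbf{(A1)}] $\|F\|_M\le C_1e^{\epsilon_1M^2}$ whenever
  $2\log(s^2/d)\le M^2\le2\log d$.
\item[\textbf{(A2)}] $\delta_{M^2,M}^{-1}\le C_2e^{\epsilon_2M^2}$ for the same
  values of $M$.
\item[\textbf{(A3)}] For each $a\ge1$ there is $f_a$ such that
  $\delta_{K,M}\le f_a\delta_{K',M'}$ whenever $K/K'$ and $M/M'$ lie in
  $[1/a,a]$.
\end{itemize}
The original wording of (A3) bounds $|1-K/K'|$ and $|1-M/M'|$ instead, and
implies the present one. Theorem~1 of \citet{CC19} bounds the risk of an
explicit estimator. Their Theorem~5 concludes that
\[
  R_{s,\sqrt{\log d}}\;\asymp\;
  s^2\max_{s\le k\le d}\delta^2_{\log(s^2/k),\sqrt{\log(s^2/k)}}
\]
when $\epsilon_1,\epsilon_2$ are small and $s^2/d$ exceeds an absolute
constant. We reprove both theorems, with explicit constants.

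The original lower bound uses two fuzzy hypotheses
\citep[Theorem~2.15]{Tsy09}. Two product priors are truncated to make them
sparse, the functional is shown to concentrate under each, and the total
variation between the mixtures is bounded by tensorizing a $\chi^2$ divergence.
Concentration is where conditions like (A1) and (A2) come in. Our argument has
none of these steps. We put $s$ values at random positions, so that sparsity is
automatic, and we change their law one value at a time. Given the other values,
the change is compared with a \emph{fixed} parameter, at which the mean squared
error is at most the maximal risk. Fluctuations of the functional under the
prior never appear.

The original upper bound rests on five lemmas about polynomial coefficients and
Hermite moments, and on eight cases, with sums over the scales of the
estimator. We write the Hermite estimator of a polynomial as an average of its
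complex values and keep the selected scale as a random variable. One pointwise
inequality then controls both bias and variance, with no coefficients and no
sum over scales.

Several ingredients are borrowed. The estimator is that of \citet{CC19},
adapted by them from \citet{CCT20}. The moment-matching measures of
Lemma~\ref{lem:measures} are those of \citet{LNS99} and \citet{CL11}. Priors
with uniformly random support are standard \citep[see][]{CCT17}. Unbiased
estimation by imaginary noise can be found in \citet{Ste89}, and
Lemma~\ref{lem:growth} is a weak form of Bernstein's growth inequality. Changing
one variable at a time is Lindeberg's replacement method, or the hybrid
argument; \citet{KMSS26} combine it with moment matching to bound quantum query
complexity. Each of our steps is an inequality of Hammersley--Chapman--Robbins
type in several orthogonal directions, as in \citet[Section~2]{DS23}.

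The closest earlier lower bound is that of \citet{CL11}, who also use the
Cauchy--Schwarz inequality in place of testing. They apply it to the two full
mixtures, and so have to control the prior variance of the functional. The
general bounds of \citet{PW19} and, in other models, of \citet{Iss26} and
\citet{YLL26} likewise involve a concentration step or a correction term
depending on the functional. We know of no earlier use of the replacement
method to remove this cost.

\subsection*{Organization of the paper}

Section~\ref{sec:upper} presents the estimator and its risk bound.
Section~\ref{sec:optimality} states the lower bound and the minimax rate.
Section~\ref{sec:proofs} contains the proofs. They rely on two classical
lemmas, both proved in Section~\ref{sec:lemmas}.

\section{Upper bounds}\label{sec:upper}

\subsection{Polynomial approximation}

For real $K\ge0$, let $\mathcal P_K$ be the space of real polynomials of degree
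at most $K$. If $F$ is bounded on $[-M,M]$, the minimum
\[
  \delta_{K,M}=\min_{P\in\mathcal P_K}\|F-P\|_M
\]
is attained, and $P_{K,M}$ denotes a minimizer.

Let $\sigma>0$ and $Z\sim\N(0,1)$. To a real polynomial $Q$ we associate
\[
  \hat Q(u)=\E\,Q(u+\ii\sigma Z),\qquad u\in\mathbb R .
\]
Since $\E e^{x(u+\ii\sigma Z)}=e^{xu-\sigma^2x^2/2}$, this operation replaces
$u^k$ by the rescaled Hermite polynomial $\sigma^kH_k(u/\sigma)$. Averaging the
same identity over $u\sim\N(t,\sigma^2)$ gives $e^{xt}$. Comparing powers of
$x$, we get
\begin{equation}\label{eq:unbiased}
  \E\,\hat Q(u)=Q(t)\qquad\text{if }u\sim\N(t,\sigma^2).
\end{equation}

\subsection{The estimator and main theorem}

Draw independent standard normal variables $\zeta_j$ and put $u_j=y_j+\zeta_j$,
$v_j=y_j-\zeta_j$. All these $2d$ variables are independent, and
$u_j,v_j\sim\N(\theta_j,\sigma^2)$ with $\sigma^2=2$. \citet{CC19} adopt the
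convention $\sigma=1$ at this point. We only use $\sigma^2\le2$, so both
versions are covered.

Let $s^2>d$ and $c>0$. Set $M_0=\sqrt{2\log(s^2/d)}$, let $L\ge-1$ be the
largest integer with $2^LM_0<\sqrt{2\log d}$, and define for $0\le l\le L+1$
\[
  M_l=\min\big(2^lM_0,\sqrt{2\log d}\big),\qquad
  K_l=\frac c8M_l^2,\qquad
  Q_l=P_{K_l,M_l}-P_{K_l,M_l}(0).
\]
Let $\ell(v)$ be the smallest $l\in\{0,\dots,L\}$ with $2|v|\le M_l$, or $L+1$
if there is none. In this notation, the estimator of \citet{CC19} is almost
surely
\begin{equation}\label{eq:estimator}
  \hat{\bF}=\sum_{j=1}^d\hat Q_{\ell(v_j)}(u_j).
\end{equation}
The following statement is their Theorem~1, with the constants made explicit.

\begin{theorem}\label{thm:upper}
Let $\sqrt d<s\le d$, and let (A1) and (A2) hold with
$\epsilon_1+\epsilon_2+c/8\le2^{-9}$. Then the estimator \eqref{eq:estimator}
satisfies
\[
  \sup_{\bt\in\bT_{s,\sqrt{2\log d}}}\E_\bt\big(\hat{\bF}-\bF(\bt)\big)^2
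  \le68(1+C_1C_2)^2s^2\Delta^2,
  \qquad \Delta=\max_{0\le l\le L+1}\delta_{K_l,M_l}.
\]
\end{theorem}

\section{Optimality results}\label{sec:optimality}

Our lower bound holds for all sparsities, degrees and intervals.

\begin{theorem}\label{thm:lower}
Let $1\le s\le d$, $K\ge0$ and $M>0$, and let $F$ be continuous on $[-M,M]$.
Then
\begin{equation}\label{eq:lower}
  \sqrt{R_{s,M}}\ \ge\ \frac{s\,\delta_{K,M}}{1+s\sqrt{\rho/(d-s+1)}},
  \qquad \rho=\sum_{k>K}\frac{M^{2k}}{k!}.
\end{equation}
\end{theorem}

A suitable degree makes the denominator bounded.

\begin{corollary}\label{cor:lower}
Let $\lambda\ge\log(s^2/d)>0$, $0<M\le\sqrt\lambda$ and
$K=e^2\lambda/\log(e\lambda/M^2)$. If $F$ is continuous on $[-M,M]$, then
$R_{s,M}\ge s^2\delta_{K,M}^2/6$.
\end{corollary}

Taking $\lambda=\log(s^2/d)$ gives Theorem~3 of \citet{CC19}, and taking
$\lambda=M^2=\log(s^2/k)$ gives their Corollary~4. In both, the assumptions on
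the growth of $F$ and on its approximation rate have disappeared. Together with
Theorem~\ref{thm:upper}, the corollary yields their Theorem~5.

\begin{theorem}\label{thm:minimax}
Let $\sqrt{2d}\le s\le d$, and let (A0'), (A1), (A2) and (A3) hold with
$\epsilon_1+\epsilon_2\le2^{-10}$. Then, with $f=f_{512}$,
\[
  \frac1{6f^2}\ \le\
  \frac{R_{s,\sqrt{\log d}}}
       {s^2\max_{s\le k\le d}\delta^2_{\log(s^2/k),\sqrt{\log(s^2/k)}}}
  \ \le\ 68(1+C_1C_2)^2f^2 .
\]
\end{theorem}

\begin{remark}
The dependence on the constant in (A3) is present in the original proof, though
not listed in the original statement. It cannot be avoided. Fix $s=d\ge3$, put
$b=\sqrt{\log d}$, and consider
$F(t)=\max(-b,\min(t,b))+\gamma|t|$ for $0<\gamma\le1$. The approximation error
of $F$ is at least that of its odd part, and at least that of its even part.
The odd part is not a polynomial on $[-\sqrt2b,\sqrt2b]$, so (A2), like (A1),
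holds uniformly in $\gamma$. By Bernstein's lower bound for $|t|$ and Jackson's
upper bound for Lipschitz functions \citep[see][]{Tim63}, $\delta_{K,M}$ lies
between constant multiples of $\gamma M/(1+K)$ and $M/(1+K)$. Thus (A3) holds
for each $\gamma$. As $\gamma\to0$, the denominator in
Theorem~\ref{thm:minimax} is at most $(s\gamma b)^2\to0$, while
\eqref{eq:lower} with $K=0$ and $M=b$ keeps the numerator away from zero.
\end{remark}

\section{Proofs of the theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\eta=2^{-9}$ and $B=C_1C_2\Delta$.

\medskip\noindent
$1^\circ$. \emph{A pointwise bound.}
Since $K_0\le M_0^2$, (A2) gives $1\le C_2\Delta e^{\epsilon_2M_0^2}$. Hence,
by (A1),
\begin{equation}\label{eq:F}
  \|F\|_M\le Be^{(\epsilon_1+\epsilon_2)M^2},\qquad M_0\le M\le M_{L+1}.
\end{equation}
As $F(0)=0$, we have $\|Q_l-F\|_{M_l}\le2\delta_{K_l,M_l}\le2\|F\|_{M_l}$. So
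$\|Q_l\|_{M_l}\le3\|F\|_{M_l}$, and Lemma~\ref{lem:growth} with $\kappa=c/8$
yields
\begin{equation}\label{eq:Q}
  |Q_l(z)|\le3Be^{\eta(M_l^2+|z|^2)},\qquad z\in\mathbb C,\quad 0\le l\le L+1 .
\end{equation}
Now fix a coordinate $j$, and write $t,u,v,\ell$ for
$\theta_j,u_j,v_j,\ell(v_j)$. Recall that $|t|\le M_{L+1}$.

\medskip\noindent
$2^\circ$. \emph{Bias.}
By \eqref{eq:unbiased} and the independence of $u$ and $v$, the bias of the
$j$th term is $\E[Q_\ell(t)-F(t)]$. It vanishes if $t=0$. On the event
$\{|t|\le M_\ell\}$ we have $|Q_\ell(t)-F(t)|\le2\Delta$. On the event
$\{M_\ell<|t|\}$, \eqref{eq:F} and \eqref{eq:Q} give
$|Q_\ell(t)-F(t)|\le4Be^{2\eta t^2}$. The latter event forces $\ell\le L$ and
hence $|v|<|t|/2$, so its probability is at most
$e^{-t^2/(8\sigma^2)}\le e^{-2\eta t^2}$. The absolute bias is therefore at
most $2\Delta+4B$.

\medskip\noindent
$3^\circ$. \emph{Variance.}
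If $\ell\ge1$, then $M_\ell\le2M_{\ell-1}<4|v|$. Thus
$M_\ell^2\le M_0^2+16v^2$ in all cases. Write $u=t+\sigma Z_1$ and
$v=t+\sigma Z_2$, with $Z,Z_1,Z_2$ independent standard normal variables. Then
\[
  M_\ell^2+|u+\ii\sigma Z|^2\le M_0^2+34t^2+64(Z^2+Z_1^2+Z_2^2).
\]
Jensen's inequality, \eqref{eq:Q} and $\E e^{128\eta Z^2}=\sqrt2$ give
\[
  \E\,\hat Q_\ell(u)^2\le\E\,|Q_\ell(u+\ii\sigma Z)|^2
  \le26B^2e^{2\eta M_0^2+68\eta t^2}.
\]
For $t=0$ the exponential equals $(s^2/d)^{4\eta}\le s^2/d$. For any $t$ in our
range it is at most $d^{140\eta}\le\sqrt d\le s$.

\medskip
The terms of \eqref{eq:estimator} are independent and at most $s$ of the
$\theta_j$ are nonzero. Hence the risk is at most
\[
  s^2(2\Delta+4B)^2+26B^2\Big(d\cdot\frac{s^2}d+s\cdot s\Big)
  \le68s^2(\Delta+B)^2,
\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $T$ be an estimator whose maximal risk $r^2$ over $\bT_{s,M}$ is finite. We
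may assume $\delta_{K,M}>0$. Take $\nu_0,\nu_1$ and $h$ from
Lemma~\ref{lem:measures}, and let $\be_1,\dots,\be_d$ be the canonical basis.

\medskip\noindent
\textbf{A chain of priors.}
Let $0\le j\le s$. Draw positions $i_1,\dots,i_s$ from $\{1,\dots,d\}$ uniformly
without replacement. Independently, draw independent values $t_1,\dots,t_s$, the
first $j$ from $\nu_1$ and the others from $\nu_0$. Let $m_j$ be the mean of $T$
when the parameter is $\sum_kt_k\be_{i_k}$. This vector always lies in
$\bT_{s,M}$, where the absolute bias of $T$ is at most $r$. Therefore
\begin{equation}\label{eq:ends}
  m_s-m_0\ \ge\ s\int F\,d(\nu_1-\nu_0)-2r\ =\ 2s\delta_{K,M}-2r .
\end{equation}

\noindent
\textbf{One step of the chain.}
The pairs $(i_k,t_k)_{k\ne j}$ have the same joint law in the definitions of
$m_{j-1}$ and $m_j$. Condition on them, and set
$\bt=\sum_{k\ne j}t_k\be_{i_k}\in\bT_{s,M}$. The position $i_j$ is then uniform
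on the set $I$ of the $n=d-s+1$ unused positions. For $i\in I$, the density of
$\Prob_{\bt+t\be_i}$ with respect to $\Prob_\bt$ is $e^{ty_i-t^2/2}$. So
$m_j-m_{j-1}$ is an average of the quantities
\[
  \frac1n\sum_{i\in I}\int\E_{\bt+t\be_i}(T)\,(\nu_1-\nu_0)(dt)=\E_\bt(TH),
  \qquad H=\frac1n\sum_{i\in I}h(y_i).
\]
Fubini's theorem applies because $T$ and these densities are bounded in
$L^2(\Prob_\bt)$. Under $\Prob_\bt$, the $y_i$ with $i\in I$ are independent and
standard normal, so $\E_\bt H=0$ and $\E_\bt H^2\le4\rho/n$. Since $\bF(\bt)$
is now a constant, the Cauchy--Schwarz inequality gives
\[
  \E_\bt(TH)=\E_\bt\big[(T-\bF(\bt))H\big]\le2r\sqrt{\rho/n}.
\]
Summing over $j=1,\dots,s$ and comparing with \eqref{eq:ends}, we obtain
$s\delta_{K,M}\le r\big(1+s\sqrt{\rho/n}\big)$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

With $q=e\lambda/M^2\ge e$, we have
\[
  \rho\le q^{-K}\sum_{k\ge0}\frac{(qM^2)^k}{k!}
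  =e^{-(e^2-e)\lambda}\le e^{-2\lambda}.
\]
Let $n=d-s+1$. Since $sn\ge d$, we have $d/n\le1+s/n\le1+s^2/d\le2e^\lambda$,
whence $s^2/n\le2e^{2\lambda}$. The denominator in \eqref{eq:lower} is thus at
most $1+\sqrt2<\sqrt6$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For $s\le k\le d$ put $\lambda_k=\log(s^2/k)\in[\log2,\log s]$.
Corollary~\ref{cor:lower} with $\lambda=M^2=\lambda_k$, followed by (A3), gives
the lower bound:
\[
  R_{s,\sqrt{\log d}}\ge R_{s,\sqrt{\lambda_k}}
  \ge\frac{s^2}6\,\delta^2_{e^2\lambda_k,\sqrt{\lambda_k}}
  \ge\frac{s^2}{6f^2}\,\delta^2_{\lambda_k,\sqrt{\lambda_k}} .
\]
For the upper bound, apply Theorem~\ref{thm:upper} with $c=2^{-7}$. Since
$\lambda_{k-1}\le\lambda_k+\log2\le2\lambda_k$, the intervals
$[2\lambda_k,4\lambda_k]$ cover $[M_0^2,4\log s]$, which contains every
$M_l^2$. If $M_l^2\in[2\lambda_k,4\lambda_k]$, then
$K_l/\lambda_k\in[2^{-9},2^{-8}]$ and $M_l/\sqrt{\lambda_k}\in[1,2]$. So (A3)
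gives $\Delta\le f\max_k\delta_{\lambda_k,\sqrt{\lambda_k}}$, as required. This
maximum is positive because $\Delta>0$ by (A2). \qed

\section{Lemmas}\label{sec:lemmas}

The first lemma is a form of Bernstein's growth inequality.

\begin{lemma}\label{lem:growth}
If $Q$ is a polynomial of degree $m\le\kappa M^2$, then
$|Q(z)|\le\|Q\|_M\,e^{\kappa(M^2+|z|^2)}$ for all $z\in\mathbb C$.
\end{lemma}

\begin{proof}
The polynomial $w\mapsto w^mQ\big(M(w+w^{-1})/2\big)$ is bounded by $\|Q\|_M$ on
the unit circle, hence in the unit disc. Any $z$ can be written as
$M(w+w^{-1})/2$ with $0<|w|\le1$, and then $|w|^{-1}\le1+2|z|/M$. Thus
\[
  |Q(z)|\le\|Q\|_M(1+2|z|/M)^m\le\|Q\|_M\,e^{2\kappa M|z|}
  \le\|Q\|_M\,e^{\kappa(M^2+|z|^2)}.\qedhere
\]
\end{proof}

The second is the usual moment-matching construction \citep{LNS99,CL11}.

\begin{lemma}\label{lem:measures}
Let $F$ be continuous on $[-M,M]$ with $\delta_{K,M}>0$, and let $\rho$ be as
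in \eqref{eq:lower}. There are probability measures $\nu_0,\nu_1$ on $[-M,M]$
such that, with $h(x)=\int e^{tx-t^2/2}(\nu_1-\nu_0)(dt)$ and $Z\sim\N(0,1)$,
\[
  \int F\,d(\nu_1-\nu_0)=2\delta_{K,M},\qquad
  \E\,h(Z)=0,\qquad \E\,h(Z)^2\le4\rho .
\]
\end{lemma}

\begin{proof}
The distance from $F$ to the subspace $\mathcal P_K$ of $C[-M,M]$ is
$\delta_{K,M}$. By the Hahn--Banach and Riesz theorems, some signed measure
$\tau$ of total variation $1$ annihilates $\mathcal P_K$ and satisfies
$\int F\,d\tau=\delta_{K,M}$. As $\tau$ annihilates constants, $\nu_1=2\tau^+$
and $\nu_0=2\tau^-$ are probability measures and $\E h(Z)=0$. Finally,
\[
  \E\,h(Z)^2=4\iint e^{tt'}\tau(dt)\tau(dt')
  =4\sum_{k>K}\frac1{k!}\Big(\int t^k\tau(dt)\Big)^2\le4\rho .\qedhere
\]
\end{proof}

\end{document}
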